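# Minimax Analysis of Separable Multi-Modal Metric Learning, With and Without a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalization bounds for multi-modal metric learning usually treat pairs of examples as unrelated binary instances, although pair labels that come from class labels are transitive. We determine what this structure is worth when bounded inputs with $m$ modalities are separated exactly, at threshold one, by a positive semi-definite metric with $\|W\|_{S(r),p}\le\beta$, where $1\le p\le r\le2$. Dimension-free learning then needs no margin. At zero margin, the number of examples needed to predict whether two inputs share a class is of order $m\beta^{2r}$ for arbitrarily many classes and $m\beta^r+\sqrt m\,\beta^{1+r/2}$ for two classes. If the hinge risk vanishes at a metric of total trace at most $B$, the order for arbitrarily many classes is $\min\{B^2,m^{1/3}B^{4/3}\}$, while every learner that outputs a thresholded metric needs order $B^2$. The upper and lower bounds match up to logarithmic factors, provided the norm bound exceeds an absolute constant and the dimension is high enough.

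## 1 Introduction

A multi-modal metric adds up one Mahalanobis distance for each source of information. It is commonly trained from class labels, by asking that distances within a class fall below a threshold and distances between classes fall above it.

Lei and Ying [17], extending Cao et al. [8], analyzed this problem for group norms. For normalized inputs and metrics of norm at most $B$, their bounds are of order $B/\sqrt n$, up to logarithmic factors. They observed that their bounds never favor a Schatten norm over the Frobenius norm, and they asked for a link between the learned metric and the classifiers built on it. When the hinge risk can be made zero, fast-rate or mistake bounds [15, 20, 21] applied to disjoint pairs give an error of order $B^2/n$, again up to logarithms. To our knowledge this is the best dimension-free bound for an unrestricted number of classes. It becomes void as the margin tends to zero.

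Several related questions have been studied. Verma and Branson [24] proved dimension-dependent lower bounds and Frobenius-norm upper bounds for Lipschitz losses. Jain et al. [14] obtained minimax bounds for triplet data. Latorre et al. [16] showed that the trace norm helps quadratic classifiers on nearly isotropic data. Zhou et al. [26] studied the choice of modalities. Gentile et al. [11] related similarity prediction to class prediction, and Balcan et al. [5] studied separation conditions for a known similarity function. Ashlagi et al. [4] asked which geometric structures make a positive margin sufficient for learning.

In this paper we show that, for exactly separable data and positive semi-definite metrics, a margin is unnecessary. A norm bound prevents a class from containing many points whose mutual distances are all close to the threshold. Hence all but a few points of a class have a classmate well inside the threshold, and transitivity lets us predict through that classmate. We prove upper bounds based on this fact, and construct examples that match them up to logarithmic factors for large norm bounds, small margins and high dimension. For arbitrarily many classes and fixed $p>1$, the match is up to constants. The improvement requires predictors other than a thresholded metric: for those, we show that $B^2/n$ cannot be improved.

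Section 2 states the problem. Section 3 proves the upper bounds, and Section 4 gives the constructions. Section 5 discusses consequences, and Section 6 lists what remains open.

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{S(r)}$ for the Schatten norm. For $W=(W^1,\dots,W^m)$ and $x=(x^1,\dots,x^m)$, put
$$\|W\|_{S(r),p}=\big\|(\|W^l\|_{S(r)})_l\big\|_p,\qquad \|x\|_{2,a}=\big\|(\|x^l\|_2)_l\big\|_a .$$
The vectors $e_i$ are coordinate vectors, and $1/0=\infty$.

## 2 Formulation of the separable problem

Fix $1\le p\le r\le2$, let $q$ be the dual exponent of $p$, and abbreviate $\|\cdot\|=\|\cdot\|_{S(r),p}$. This covers the trace-norm regularizer $(r=p=1)$ and the Frobenius regularizer $(r=p=2)$. The input space is
$$\mathcal X=\{x\in(\mathbb R^d)^m:\|x\|_{2,2q}\le1/2\}.$$
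With $U(u)=(u^l(u^l)^\top)_{l\le m}$, the distance is
$$d_W(x,x')=\langle W,U(x-x')\rangle .$$
By [17, Lemma 9], the dual norm satisfies $\|U(x-x')\|_*=\|x-x'\|_{2,2q}^2\le1$. Let $\mathcal W_\beta$ be the set of all $W$ with positive semi-definite blocks and $\|W\|\le\beta$.

**Definition 1.** Let $\beta\ge1$ and $0\le\varepsilon\le1$. We say that $W$ *$\varepsilon$-separates* the examples $(x,y)$ and $(x',y')$ if
$$d_W(x,x')\le1-\varepsilon\ \text{ when } y=y',\qquad d_W(x,x')\ge1+\varepsilon\ \text{ when } y\ne y'. \tag{1}$$
A labeling of a finite subset of $\mathcal X$ is *admissible* if one $W\in\mathcal W_\beta$ $\varepsilon$-separates all its pairs. The family $\mathcal P(\beta,\varepsilon)$ consists of the distributions on $\mathcal X\times\mathbb Z$ for which one $W\in\mathcal W_\beta$ almost surely $\varepsilon$-separates two independent examples. Its subfamily with labels $\pm1$ is $\mathcal P_2(\beta,\varepsilon)$.

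A learner receives $n$ independent examples and returns a rule that answers "same" or "different" for each pair of inputs. The error of the rule is its probability of a wrong answer on two fresh examples. The *minimax error* $\mathfrak M_n(\mathcal P)$ is the infimum over learners of the supremum over $\mathcal P$ of the expected error.

The hinge risk of [17] is $\mathcal E(M,b)=\mathbb E[1\pm(d_M(x,x')-b)]_+$, with the plus sign when $y=y'$. It is stated there for two labels, but the definition applies to any label set. Let $\mathcal H(B)$ be the family of distributions on $\mathcal X\times\mathbb Z$ with $\mathcal E(M,b)=0$ for some $M\in\mathcal W_B$ and $b\in\mathbb R$. Dividing by $b$ gives (1) with $\beta=B/b$ and $\varepsilon=1/b$.

Our rates are expressed through
$$R=m\beta^r,\qquad D=\beta^r\min\{\varepsilon^{-2},R\},\qquad D_2=\min\{\beta/\varepsilon,\ R+\beta\sqrt R\},$$
and the factor $L=\min\{q,\,2+\log(m\beta)\}$.

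We use the following known fact, in which the constants have been rounded using $p\le r$.

**Lemma 1** ([15]; [17, Corollary 2 and Lemma 7]). *If $p>1$, then $\frac12\|\cdot\|^2$ is $\frac1{2q}$-strongly convex w.r.t. $\|\cdot\|$, and $\frac12\|\cdot\|_*^2$ is $2q$-strongly smooth w.r.t. $\|\cdot\|_*$.*

**Remark 1.** It suffices to prove the upper bounds for $p>1$, with $q$ in place of $L$. Indeed, suppose $q>L$. Let $p'$ be the dual exponent of $L$ and let $r'=\max\{r,p'\}$. Then $\|W\|_{S(r'),p'}\le\|W\|$ and $\|x\|_{2,2L}^2\le m^{1/L}\|x\|_{2,2q}^2\le e/4$. Replacing $(x,W)$ by $(x/\sqrt e,eW)$ gives a problem with parameters $(r',p',e\beta,\varepsilon)$. Since $r'-r\le1/(L-1)$, we have $(e\beta)^{r'}\le e^3\beta^r$. Thus $R$, $D$ and $D_2$ grow by at most absolute factors.

## 3 Generalization errors without a margin

Our first lemma says that distances cannot all concentrate at the threshold. It adapts the trace argument for the rank of perturbed identity matrices (see Alon [2]).

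**Lemma 2.** *For any $W\in\mathcal W_\beta$ and $x_1,\dots,x_N\in\mathcal X$,*
$$\sum_{i,j=1}^N\big(1-d_W(x_i,x_j)\big)^2\ge\frac{N^2}{16R}.$$

*Proof.* Put $w_l=\|W^l\|_{S(r)}$. Split each $W^l$ spectrally into the part with eigenvalues larger than $w_l/\beta$, which has rank at most $\beta^r$, and the remainder. The Gram matrix $G_{ij}=\sum_l(x_i^l)^\top W^lx_j^l$ splits accordingly into positive semi-definite matrices $G_1+G_2$. We have $\operatorname{rank}G_1\le R$, and Hölder's inequality gives
$$(G_2)_{ii}\le\beta^{-1}\sum_lw_l\|x_i^l\|_2^2\le1/4 .$$

Let $F_{ij}=1-d_W(x_i,x_j)$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Then $F_{ii}=1$ and $\Pi F\Pi=2\Pi G\Pi\succeq2\Pi G_1\Pi\succeq0$. Therefore
$$N-\|F\|_F\le\operatorname{Tr}(\Pi F\Pi)\le\sqrt R\,\|2\Pi G_1\Pi\|_F+2\operatorname{Tr}G_2\le\sqrt R\,\|F\|_F+N/2 .$$
As $R\ge1$, this gives $\|F\|_F\ge N/(4\sqrt R)$. □

For $r<2$ we need more curvature than Lemma 1 provides. It is available along pairs whose distance is comparable to the threshold. The idea is the one behind threshold-sensitive mistake bounds for Winnow and its matrix versions [18, 23].

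**Lemma 3.** *Let $p>1$, $0<\gamma\le1$, $V,W\in\mathcal W_\beta$ and $x,x'\in\mathcal X$. Suppose that $d_V(x,x')$ and $d_W(x,x')$ differ by at least $\gamma$, and that the smaller is at most $2$. Then*
$$\|V\|^p+\|W\|^p-2\Big\|\frac{V+W}2\Big\|^p\ge\frac{\beta^{p-r}\gamma^2}{24q}.$$

*Proof.* We may assume that all blocks are positive definite, by adding a small multiple of the identity to the blocks of both matrices and passing to the limit. Put $H=W-V$, $W_t=V+tH$, $f(t)=\|W_t\|^p$ and $u=x-x'$.

Fix $t\in[0,1]$ and a block $l$. Work in an eigenbasis of $W_t^l$, with eigenvalues $\lambda_a$, and define
$$w_l=\|W_t^l\|_{S(r)},\qquad\delta_l=(u^l)^\top W_t^lu^l,\qquad Q_l=\sum_{a,b}\max\{\lambda_a,\lambda_b\}^{r-2}(H^l_{ab})^2 .$$
Let $g(t)=\operatorname{Tr}(W_t^l)^r$. The divided-difference formula for matrix derivatives [6, Section V.3] and the mean value theorem give
$$g''=r\sum_{a,b}\frac{\lambda_a^{r-1}-\lambda_b^{r-1}}{\lambda_a-\lambda_b}(H_{ab}^l)^2\ge r(r-1)Q_l,$$
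where the quotient is read as a derivative when $\lambda_a=\lambda_b$. By Cauchy–Schwarz, $(g')^2=r^2(\sum_a\lambda_a^{r-1}H^l_{aa})^2\le r^2gQ_l$. Since $p\le r$,
$$(g^{p/r})''=\frac pr\,g^{p/r-1}\Big(g''-\Big(1-\frac pr\Big)\frac{(g')^2}g\Big)\ge p(p-1)w_l^{p-r}Q_l .$$
Summing over $l$ yields
$$\sum_lw_l^{p-r}Q_l\le qf''(t). \tag{2}$$

Next, Cauchy–Schwarz and the concavity of $\lambda\mapsto\lambda^{2-r}$ give
$$\big((u^l)^\top H^lu^l\big)^2\le Q_l\sum_{a,b}(u_a^lu_b^l)^2(\lambda_a^{2-r}+\lambda_b^{2-r})\le2Q_l\|u^l\|_2^{2r}\delta_l^{2-r}.$$
Let $\Delta=|\langle H,U(u)\rangle|\ge\gamma$. Apply Cauchy–Schwarz over $l$, then (2), then Hölder's inequality with $\frac{r-p}p+\frac rq+(2-r)=1$:
$$\Delta^2\le2qf''(t)\sum_lw_l^{r-p}\|u^l\|_2^{2r}\delta_l^{2-r}\le2qf''(t)\,\beta^{r-p}\Big(\sum_l\delta_l\Big)^{2-r}.$$
Here $\sum_l\delta_l=d_{W_t}(x,x')\le2+\Delta$, and $\Delta^2/(2+\Delta)\ge\gamma^2/3$. Hence $f''\ge\beta^{p-r}\gamma^2/(6q)$ on $[0,1]$. Finally, $f(0)+f(1)-2f(1/2)\ge\frac14\min f''$. □

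We now describe the learner for $p>1$. It is a working-set method of the kind used in [22], and we analyze it as a stable compression scheme [7].

Fix a tolerance $\gamma\in(0,1]$, order pairs of labeled points lexicographically by their values, and start with an empty working set. Repeat the following two steps.

1. Compute the least-norm $W\in\mathcal W_\beta$ that $\varepsilon$-separates the working set. It is unique by Lemma 1.
2. If some sample pair violates (1) by more than $\gamma$, add the first such pair to the working set. Otherwise return $\widehat W=W$.

Two consecutive iterates satisfy the hypotheses of Lemma 3 on the added pair, and their midpoint is feasible for the earlier problem. So each addition raises $\|W\|^p$ by at least $\beta^{p-r}\gamma^2/(24q)$. The number of additions is therefore at most
$$T=24q\beta^r/\gamma^2. \tag{3}$$
For each added pair, mark two sample indices that realize it. At most $2T$ indices are marked, and deleting unmarked examples does not change the run.

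**Theorem 4.** *For all $d,m,n\ge1$, $\beta\ge1$ and $0\le\varepsilon\le1$,*
$$\mathfrak M_n(\mathcal P(\beta,\varepsilon))\le CLD/n .$$

*Proof.* By Remark 1, assume $p>1$. Draw $n+2$ examples. By exchangeability, the expected error equals the expected fraction of ordered pairs $(i,j)$, $i\ne j$, on which the learner errs after training on the other $n$ examples. Run the algorithm on all $n+2$ examples. A fraction at most $4T/(n+2)$ of the pairs contain a marked index. For every other pair, the learner recovers the same $\widehat W$. Put $\eta=1/(6\sqrt R)$.

*Case $\varepsilon\ge\eta$.* Take $\gamma=\varepsilon/2$ and answer "same" when $d_{\widehat W}<1$. All unmarked pairs are answered correctly, and $T\le CqD$.

*Case $\varepsilon<\eta$.* Run the algorithm with margin $0$ and $\gamma=\eta$, so that $T=864q\beta^rR=864qD$. Call two inputs *neighbors* if $d_{\widehat W}<1-\eta$. Answer "same" exactly when the two test inputs have training neighbors with a common label.

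In the full sample, neighbors have equal labels, and examples with equal labels have $d_{\widehat W}\le1+\eta$. Call an example *isolated* if no other example is its neighbor. If a class has $N$ isolated examples, their mutual distances lie within $\eta$ of $1$. Lemma 2 then gives
$$\frac{N^2}{16R}\le N+\frac{N^2}{36R},\qquad\text{so}\qquad N\le29R. \tag{4}$$

An unmarked pair $(i,j)$ can be answered wrongly only if $y_i=y_j$ and one of the two examples has no neighbor outside $\{i,j\}$. By (4), at most $29R(n+2)$ pairs have $y_i=y_j$ with $i$ isolated. At most $n+2$ pairs have $j$ as the only neighbor of $i$. The same counts hold with $i$ and $j$ exchanged. The expected error is thus at most $(4T+60R)/(n+1)\le CqD/n$. □

**Corollary 1.** *For a distribution in $\mathcal P(\beta,0)$ with $K$ classes, the nearest neighbor classifier based on the metric learned above has expected classification error at most $C(Lm\beta^{2r}+Km\beta^r)/n$.*

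*Proof.* Among $n+1$ examples, each one that is neither marked nor isolated is classified correctly when left out. Apply (3), (4) and Remark 1. □

Two classes admit a smaller bound. We first show that a linear function which agrees with random signs has small energy. The covering step follows Zhang [25].

**Lemma 5.** *Let $p>1$, $k\ge2$, $t\le k$, and $\|U_j\|_*\le1$ for $j\le t$. Let $\sigma_1,\dots,\sigma_t$ be independent Rademacher variables. With probability at least $1-k^{-2}$, every $H$ with $\sigma_j\langle H,U_j\rangle\ge0$ for all $j$ satisfies*
$$\sum_{j\le t}\langle H,U_j\rangle^2\le Cq(\log k)^2\|H\|^2 .$$

*Proof.* Let $\|H\|\le1$ and $\tau\in(0,1]$. Start from $\Theta=0$ and let $\widehat H$ be the gradient of $\frac12\|\cdot\|_*^2$ at $\Theta$. While some $j$ has $|\langle\widehat H-H,U_j\rangle|>\tau/3$, add $\pm\frac\tau{6q}U_j$ to $\Theta$, with sign opposite to that of $\langle\widehat H-H,U_j\rangle$.

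The quantity $\frac12\|\Theta\|_*^2-\langle\Theta,H\rangle$ starts at $0$ and is always at least $-1/2$. By Lemma 1, each step lowers it by at least $\tau^2/(36q)$. So the final $\widehat H$ lies in a set $\mathcal N_\tau$ of size at most $(2k+1)^{18q/\tau^2}$, which depends on neither $H$ nor $\sigma$.

For $\widehat H\in\mathcal N_\tau$, let $S=\{j:|\langle\widehat H,U_j\rangle|>\tau/2\}$. The signs of $\langle\widehat H,U_j\rangle$ agree with $\sigma$ on $S$ with probability $2^{-|S|}$. By a union bound, outside an event of probability $k^{-3}$, agreement implies $|S|\le\log_2(k^3|\mathcal N_\tau|)$.

If $H$ satisfies the sign condition, then its approximation does agree with $\sigma$ on $S$, and $S$ contains every $j$ with $|\langle H,U_j\rangle|\ge\tau$. Hence
$$\#\{j:|\langle H,U_j\rangle|\ge\tau\}\le Cq\tau^{-2}\log k .$$
Apply this to $\tau=2^{-i}$ for $1\le i\le\lceil\log_2k\rceil$. The claim follows from the inequality $a^2\le k^{-2}+\sum_\tau4\tau^2\mathbf 1\{|a|\ge\tau\}$, valid for $|a|\le1$. □

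A set is *shattered* if all its $\pm1$ labelings are admissible. The next lemma is the one-inclusion bound of Haussler et al. [13], in its form for partial concept classes [3, 19].

**Lemma 6** ([3, 13, 19]). *Suppose that no set of more than $k$ points is shattered. Then some learner has expected classification error at most $k/(n+1)$ on every two-class distribution whose samples are almost surely admissible.*

**Theorem 7.** *For all $d,m,n\ge1$, $\beta\ge1$ and $0\le\varepsilon\le1$,*
$$\mathfrak M_n(\mathcal P_2(\beta,\varepsilon))\le CLD_2\log(LD_2)/n .$$

*Proof.* Assume $p>1$. Comparing two predicted labels at most doubles the classification error. By Lemma 6, it is enough to bound the size $k\ge2$ of a shattered set.

List its points in a uniformly random order $x_1,\dots,x_k$ and give them independent Rademacher labels $\sigma_j$. Let $W_t$ be the least-norm element of $\mathcal W_\beta$ that $\varepsilon$-separates the first $t$ examples. The feasible sets decrease with $t$, so Lemma 1 gives
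$$\|W_{t+1}-W_t\|^2\le2q\big(\|W_{t+1}\|^2-\|W_t\|^2\big).$$
The right side telescopes. Hence some deterministic $t$ with $\lfloor k/2\rfloor\le t<k$ satisfies $\mathbb E\|W_{t+1}-W_t\|^2\le4q\beta^2/k$.

Let $W^+$ and $W^-$ be the values of $W_{t+1}$ for $\sigma_{t+1}=1$ and $\sigma_{t+1}=-1$, and put $H=W^--W^+$. The two labels are equally likely, so
$$\mathbb E\|H\|^2\le4\,\mathbb E\|W_{t+1}-W_t\|^2\le16q\beta^2/k .$$
For $j\le t$, let $U_j=U(x_{t+1}-x_j)$. Changing $\sigma_{t+1}$ moves the distance between $x_{t+1}$ and $x_j$ to the other side of the threshold. Therefore
$$\sigma_j\langle H,U_j\rangle\ge|1-d_{W_{t+1}}(x_{t+1},x_j)|\ge\varepsilon. \tag{5}$$
Apply Lemma 5 conditionally on the order. On its exceptional event, use $\|H\|\le2\beta$. This gives
$$\mathbb E\sum_{j\le t}\langle H,U_j\rangle^2\le Cq^2\beta^2(\log k)^2/k. \tag{6}$$

Now condition on the unordered set of the first $t+1$ labeled examples. This determines $W_{t+1}$, while $x_{t+1}$ is uniform on that set. By (5) and Lemma 2 with its diagonal terms removed,
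$$\mathbb E\sum_{j\le t}\langle H,U_j\rangle^2\ge\max\Big\{t\varepsilon^2,\ \frac{t+1}{16R}-1\Big\}. \tag{7}$$
Comparing (6) with (7) shows that $k\le Cq(\beta/\varepsilon)\log k$. It also shows that either $k\le64R$ or $k\le Cq\beta\sqrt R\log k$. Thus $k\le CqD_2\log k$, which implies $k\le CqD_2\log(qD_2)$. □

## 4 Lower bounds

### 4.1 Nearly equidistant multi-modal inputs

We use the standard argument based on unseen points [10].

**Lemma 8.** *Let $x_1,\dots,x_k\in\mathcal X$ be distinct, with $k\ge2$, and let $c_2,\dots,c_k$ be labels other than $1$. Suppose that every labeling with $y_1=1$ and $y_i\in\{1,c_i\}$ is admissible. Then $\mathfrak M_n(\mathcal P(\beta,\varepsilon))\ge c\min\{1,k/n\}$. If all $c_i=-1$, the same holds for $\mathcal P_2(\beta,\varepsilon)$.*

*Proof.* Spread mass $\mu=\frac12\min\{1,(k-1)/n\}$ evenly over $x_2,\dots,x_k$, and put the rest on $x_1$. Choose the labels independently and uniformly. Each $x_i$ with $i\ge2$ is absent from the sample with probability at least $1/2$. In that event, the answer on $(x_1,x_i)$ is wrong with probability $1/2$. The average error is at least $(1-\mu)\mu/4$. □

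The inputs come from the classical quadratic-phase sequences [1].

**Lemma 9.** *For integers $m_0\ge1$ and $h\ge288$, there are a prime $P\in[m_0h/2,m_0h]$ and unit vectors $v_1,\dots,v_{P^2}\in(\mathbb R^{2h})^{m_0}$ such that:*

*(a) $\|v_i^l\|_2^2\le2/m_0$ for all $i,l$;*

*(b) $|\langle v_i,v_j\rangle|\le P^{-1/2}$ for $i\ne j$;*

*(c) the list consists of $P$ consecutive orthonormal systems of $P$ vectors each.*

*Proof.* Bertrand's postulate provides $P$. For $a,b\in\mathbb F_P$, take the vector in $\mathbb C^P$ with coordinates $P^{-1/2}\exp(2\pi\mathrm i(az^2+bz)/P)$, $z\in\mathbb F_P$. Vectors with the same $a$ are orthonormal. For different $a$, the inner product is a normalized Gauss sum of modulus $P^{-1/2}$. Divide the coordinates into $m_0$ groups of size at most $h$, pad with zeros, and identify $\mathbb C$ with $\mathbb R^2$. □

Given $m_0\le m$ and $k\le P^2$, define for $i\le k$ and $l\le m_0$
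$$\xi_i^l=(\sqrt{m_0}\,v_i^l,\ e_i)\in\mathbb R^{2h+k},\qquad x_i^l=\tfrac14m_0^{-1/(2q)}\xi_i^l .$$
All other coordinates and modalities are zero. By (a), $\|x_i\|_{2,2q}^2\le3/16$, so $x_i\in\mathcal X$ whenever $d\ge2h+k$. For any matrices $A^l$, the blocks $W^l=16m_0^{-1/p}(A^l)^\top A^l$, $l\le m_0$, satisfy
$$d_W(x_i,x_j)=\frac1{m_0}\sum_{l\le m_0}\|A^l(\xi_i^l-\xi_j^l)\|_2^2,\qquad\|W\|\le16\max_l\|A^l(A^l)^\top\|_{S(r)}. \tag{8}$$

### 4.2 Specific constructions

**Theorem 10.** *If $\beta\ge10^6$, $0\le\varepsilon\le1/12$ and $d\ge D$, then for all $m,n\ge1$,*
$$\mathfrak M_n(\mathcal P(\beta,\varepsilon))\ge c\min\{1,D/n\},\qquad\mathfrak M_n(\mathcal P_2(\beta,\varepsilon))\ge c\min\{1,D_2/n\}.$$

*Proof.* Let $h=\lfloor\frac12(\beta/1200)^r\rfloor$, so that $h\ge288$ and $h\ge c\beta^r$. Each choice of $k$ below is at most $D/2$, and $2h\le D/2$. The inputs therefore fit in dimension $d$.

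*Arbitrarily many classes.* Take $m_0=\min\{m,\lfloor\varepsilon^{-2}\rfloor\}$, and put
$$\gamma=\max\{\varepsilon,P^{-1/2}\}\le\tfrac1{12},\qquad t=\lfloor1/(m_0\gamma^2)\rfloor,\qquad k=tP .$$
Since $m_0\gamma^2\le1$ and $\gamma^{-2}\le P$, we have $1\le t\le P$ and $h/(4\gamma^2)\le k\le h/\gamma^2$. If $m_0=m$, then $P\ge mh/2$, and otherwise $P\ge\varepsilon^{-2}$. In both cases $k\ge cD$.

Consider any labeling with $y_i\in\{1,i\}$. Define $\alpha_i>0$ by $\alpha_i^2=\frac12-2\gamma$ if $y_i=1$, and $\alpha_i^2=\frac12+6\gamma$ otherwise. Then $\alpha_i\le1$ and $(\alpha_i-2^{-1/2})^2\le72\gamma^2$. Let $V^l$ have columns $v_1^l,\dots,v_k^l$, and set
$$A^l=\Big[\,2^{-1/2}I_{2h},\ \ \sqrt{m_0}\,V^l\operatorname{diag}(\alpha_i-2^{-1/2})\,\Big].$$
Then $A^l\xi_i^l=\alpha_i\sqrt{m_0}\,v_i^l$. By (8) and (b), for $i\ne j$,
$$|d_W(x_i,x_j)-\alpha_i^2-\alpha_j^2|=2\alpha_i\alpha_j|\langle v_i,v_j\rangle|\le2\gamma .$$
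So the distance is at most $1-2\gamma$ if $y_i=y_j=1$. It is at least $1+2\gamma$ in all other cases, and in those cases the labels differ.

By (c), $V^l(V^l)^\top\preceq tI$. Hence $A^l(A^l)^\top\preceq(\frac12+72m_0t\gamma^2)I_{2h}\preceq73I_{2h}$, and (8) gives $\|W\|\le1168(2h)^{1/r}\le\beta$. The labeling is admissible, and Lemma 8 applies.

*Two classes.* Take $m_0=m$, so that $P\ge cR$. Suppose that $\varepsilon\le\gamma\le1/12$, that $k\le\beta/(32\gamma)$, and that $|\langle v_i,v_j\rangle|\le\gamma$ for distinct $i,j\le k$. For $y\in\{\pm1\}^k$, use the block-diagonal matrices
$$A^l=\operatorname{diag}\big(\sqrt{1/2-\gamma}\,I_{2h},\ \sqrt\gamma\,y^\top\big).$$
By (8),
$$d_W(x_i,x_j)=(1-2\gamma)(1-\langle v_i,v_j\rangle)+\gamma(y_i-y_j)^2 .$$
This is at most $1-\gamma$ for equal labels and at least $1+\gamma$ for different labels. Also $\|W\|\le8(2h)^{1/r}+16\gamma k\le\beta$. So the $k$ points are shattered. Two choices meet the conditions.

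- By (c), we may take $\gamma=\max\{\varepsilon,1/P\}$ and $k=\min\{P,\lfloor\beta/(32\gamma)\rfloor\}$. Then $k\ge c\min\{R,\beta/\varepsilon\}$.
- By (b), we may take $\gamma=\max\{\varepsilon,P^{-1/2}\}$ and $k=\min\{P^2,\lfloor\beta/(32\gamma)\rfloor\}$. Since $R^2\ge\beta\sqrt R$, we get $k\ge c\min\{\beta\sqrt R,\beta/\varepsilon\}$.

One of the two has $k\ge cD_2$, and Lemma 8 completes the proof. □

We now return to the hinge formulation. Put
$$D_B=\min\Big\{B^2,\ m^{\frac{2-r}{2+r}}B^{\frac{4r}{2+r}}\Big\}.$$

**Corollary 2.** *For $B\ge1$,*
$$\mathfrak M_n(\mathcal H(B))\le C\min\{q,\,2+\log(mB)\}\,D_B/n .$$
*If $B\ge10^8$ and $d\ge B^2$, then also $\mathfrak M_n(\mathcal H(B))\ge c\min\{1,D_B/n\}$.*

*Proof.* If $\beta\ge1$ and $\varepsilon=\beta/B$, then
$$D=\min\{B^2\beta^{r-2},\ m\beta^{2r}\}\le D_B. \tag{9}$$
Indeed, the first term is at most $B^2$, and the minimum is at most the geometric mean of the two terms with weights $\frac{2r}{2+r}$ and $\frac{2-r}{2+r}$.

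For the lower bound, take $\beta=\max\{10^6,(B^2/m)^{1/(2+r)}\}$ and $\varepsilon=\beta/B\le1/12$. Then $D=B^2\beta^{r-2}\ge cD_B$. The choice $(M,b)=(W/\varepsilon,1/\varepsilon)$ shows that $\mathcal P(\beta,\varepsilon)\subset\mathcal H(B)$, so Theorem 10 applies.

For the upper bound, let $\mathcal E(M,b)=0$. Equal labels have positive probability, so $b\ge1$. If two classes occur, then $b\le B$; otherwise we may take $(M,b)=(0,1)$. Thus the distribution lies in $\mathcal P(2B/b',1/b')$ for one of the $J\le2+\log_2B$ powers of two $b'\in[1,2B)$. By (9), applied with $2B$, each of these families has $D\le4D_B$.

We may assume $n\ge4$. Train the $J$ learners of Theorem 4 on half of the sample. Select the rule with the fewest errors on $n'=\lfloor n/4\rfloor$ disjoint pairs from the other half. Conditionally on the first half, the true and empirical errors $\pi_j,\hat\pi_j$ satisfy $\mathbb E\exp(n'(\pi_j/2-\hat\pi_j))\le1$. Hence $\mathbb E\max_j(\pi_j/2-\hat\pi_j)\le(\log J)/n'$. The selected rule therefore has expected error at most $2\min_j\pi_j+2(\log J)/n'$. Taking expectations and using $\log J\le CD_B$ finishes the proof. □

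The last example shows that these rates cannot be reached by thresholding a learned metric, whatever its norm.

**Example 1.** *Let $1\le k\le\min\{d-1,\varepsilon^{-2}\}$ be an integer. Every learner whose output rule depends on $(x,x')$ only through $x-x'$ has worst-case expected error at least $c\min\{1,k/n\}$ on $\mathcal P_2(32,\varepsilon)$. In particular, for $B\ge32$ and $d\ge B^2$, its worst-case error on $\mathcal H(B)$ is at least $c\min\{1,B^2/n\}$.*

*Proof.* Use one modality and independent random signs $\sigma_1,\dots,\sigma_k$. Give $x_\pm=\pm e_0/4$ the labels $\pm1$, and give each $x_i=\sigma_ie_i/4$ the label $1$. The vector $v=4(e_0+k^{-1/2}\sum_i\sigma_ie_i)$ has $\langle v,x_\pm\rangle=\pm1$ and $\langle v,x_i\rangle=k^{-1/2}$. So $W=vv^\top$ has norm $32$ and $\varepsilon$-separates all pairs.

Spread mass $\mu=\frac12\min\{1,k/n\}$ evenly over the $x_i$, and divide the rest equally between $x_\pm$. The difference $x_i-x_-=(e_0+\sigma_ie_i)/4$ requires the answer "different". The difference $x_+-x_i=(e_0-\sigma_ie_i)/4$ requires "same". Changing $\sigma_i$ exchanges the two vectors.

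With probability at least $1/2$, the point $x_i$ is unseen, and the rule then errs on one of these two pairs on average. The average error is at least $\mu/8$. For the last claim, take $\varepsilon=32/B$ and $k=\lfloor\varepsilon^{-2}\rfloor$. □

Table 1 collects the rates.

| family | trace norm, $r=p=1$ | $1\le p\le r\le2$ | Frobenius norm, $r=2$ |
|---|---|---|---|
| $\mathcal P(\beta,0)$ | $m\beta^2$ | $m\beta^{2r}$ | $m\beta^4$ |
| $\mathcal P_2(\beta,0)$ | $m\beta+\sqrt m\,\beta^{3/2}$ | $m\beta^r+\sqrt m\,\beta^{1+r/2}$ | $m\beta^2$ |
| $\mathcal H(B)$ | $\min\{B^2,m^{1/3}B^{4/3}\}$ | $D_B$ | $B^2$ |

Table 1: The order of $n\,\mathfrak M_n$ up to logarithmic factors, under the hypotheses of Theorem 10 and Corollary 2, when $n$ is at least the entry.

## 5 Discussions

**The margin supplied by transitivity.** With arbitrarily many classes, every relative margin below $(m\beta^r)^{-1/2}$ gives the same rate as no margin at all. The resulting complexity $m\beta^{2r}$ is the parameter count of a model in which each modality has dimension $\beta^r$. By Example 1, a thresholded metric has no dimension-free guarantee at zero margin once $\beta\ge32$. The classifier of Corollary 1 can therefore generalize even when the thresholded metric beneath it does not. For separable data, this gives a link between metric learning and classification of the kind requested in [17], complementing the single-modal result of Guo and Ying [12] for linear classifiers.

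**Choice of norm.** The bounds in [17] for a trace-norm ball are no better than those for a Frobenius ball of the same radius. Example 1 confirms this for learners that output a metric. For unrestricted learners, Corollary 2 separates the two balls, with exponents $4/3$ and $2$ for fixed $m$ and arbitrarily many classes. Unlike the advantage found in [16], this one needs no isotropy assumption.

**Number of modalities.** For $p=1$, the bounds in [17] depend on $m$ only logarithmically. For the trace norm, the true complexity of $\mathcal H(B)$ starts much lower and grows like $m^{1/3}$, reaching $B^2$ at $m=B^2$. The construction shows why: each added modality makes room for a larger nearly equidistant set without increasing the norm.

## 6 Conclusions

For exactly separable data and positive semi-definite metrics, we have determined the dimension-free minimax error of multi-modal metric learning up to logarithmic factors, for large norm bounds and all small margins, including zero. The upper bounds rest on the size of nearly equidistant sets, and the lower bounds come from perturbing such sets.

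Some questions remain. First, our proofs use exact separability, and we do not know how much of the gain survives label noise. Second, logarithmic gaps remain at $p=1$ and for two classes, and the learner of Theorem 7 is not known to be efficient. Finally, the range $p>r$ and the sharp dependence on an intermediate number of classes are open.
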